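# On the word length of fixed-point AR, ARMA and FIR filters of unrestricted order, and its dependence on roots of unity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal model fitted by least squares must be rounded before it runs on a fixed-point processor. When the rounding error is treated as an adversarial perturbation, the sharpest resonance of the model dictates the number of bits. We determine how many bits the coefficients of a direct-form filter need when the designer chooses the rounded values and may raise the order.

For every stable autoregressive polynomial $A$ of degree $p$, the least number of fractional bits giving uniform relative accuracy $\varepsilon\le 1/2$ is $\log_2(1/\delta)$, up to an additive term $O(\log(p(1+L)/\varepsilon))$. Here $\delta$ is the infimum over $n$ of the geometric mean of $|A|$ on the primitive $n$th roots of unity, and $e^{-L}$ is the minimum of $|A|$ on the unit circle. For a two-pole resonator at almost any frequency, this reduces the word length from order $L$ to order $\log L$.

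A similar law holds for stable ARMA models without zeros on the circle, with an error term that also involves a pole–zero cancellation margin. For FIR filters with fixed bands and ripple we find the exact asymptotic stopband attenuation per bit. All three laws follow from one theorem on weighted approximation by integer polynomials.

*AMS classification:* 41A29; 11C08; 11H31; 94A12

*Keywords:* Least squares; Implementation errors; Word length; Integer polynomials; Lattices; Digital signal processing

## 1. Introduction

This paper concerns the last step in solving the least squares prediction problem

$$\min_{a}\|A(z)x(z)\|_2,\qquad A(z)=1+a_1z+\dots+a_pz^p. \tag{1}$$

Here $z$ is the unit delay, $x(z)$ is the generating polynomial of a possibly uncertain data record, and $\|\cdot\|_2$ is the Euclidean norm of the coefficients. The solution defines the autoregressive (AR) model $1/A$. On a fixed-point processor, $A$ must be replaced by a polynomial $Q$ with $Q(0)=1$ whose coefficients are multiples of $2^{-b}$. For a given $0<\varepsilon\le1/2$ we require

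$$|Q(z)-A(z)|\le\varepsilon|A(z)|\qquad\text{for all }|z|=1. \tag{2}$$

If $A$ is stable, so is $Q$, by Rouché's theorem. By Parseval's identity, the residual in (1) changes by a factor between $1-\varepsilon$ and $1+\varepsilon$ for every record $x$. Thus a worst-case bound on this residual, over any set of uncertain records, passes from $A$ to $Q$ up to that factor. We ask how small $b$ can be.

Pınar and Arıkan [18] drew attention to the joint effect of data uncertainty and quantization on such models. Following the robust counterpart approach [3,8], they represent quantization by an unknown coefficient perturbation of norm at most $2^{-b}$. In that model, (2) has to survive both perturbations $\pm2^{-b}z$. This forces $2^{-b}\le\varepsilon\min_{|z|=1}|A|$, whatever the order of $Q$. But rounded coefficients are chosen by the designer, and it turns out that far fewer bits can suffice.

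The literature on coefficient word length is large, and we mention only the closest work. Kaiser [12] derived an accuracy requirement for recursive low-pass filters from the value of the denominator at $z=1$. Kodek and Steiglitz [14] and Kodek [13] studied the limit on what extra length can achieve for finite impulse response (FIR) filters of fixed word length. Noise shaping [9,17] and lattice reduction [5] are used to choose good rounded values. Lee et al. [15] raise the order of a feedback controller to make its denominator integral.

In approximation theory, obstructions at algebraic integers are classical; see Hewitt and Zuckerman [11]. Zhang's ampleness theorem [22] is an asymptotic result of this kind under positivity assumptions on heights. Smith [20] showed that integrality of resultants is the only obstruction in a related problem on real sets of capacity greater than one. His proof examines the common divisor of the short integer polynomials, as ours does. The unit circle has capacity exactly one. We know of no earlier result giving matching upper and lower bounds on the word length of each individual model.

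Our purpose is to supply such bounds. Let $\Omega_n$ be the set of the $\varphi(n)$ primitive $n$th roots of unity. For a real polynomial $W$ without zeros on the unit circle, put

$$\delta(W)=\inf_{n\ge1}\Big(\prod_{\zeta\in\Omega_n}|W(\zeta)|\Big)^{1/\varphi(n)}.$$

Theorem 4 shows that real polynomials can be rounded to integer polynomials with error proportional to $|W|/\delta(W)$, up to a factor of about the square root of the (sufficiently large) degree. It has three consequences.

- For every stable $A$, the least $b$ in (2) is $\log_2(1/\delta(A))$ up to a logarithmic term (Theorem 5). So Kaiser's obstruction at $z=1$, extended to all roots of unity, is the only one up to that term.
- For a stable ARMA model $H$ without zeros on the circle, the total word length is given by averages of $\log^+|H|$ and $\log^+|1/H|$ over the sets $\Omega_n$. The error term is logarithmic in parameters that include a cancellation margin (Theorem 6).
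- For FIR filters with fixed bands and ripple and unrestricted length, each bit buys asymptotically $(20\log_{10}2)/\lambda\approx 6.02/\lambda$ dB of attenuation, for an explicit $\lambda<1$ (Theorem 7).

These results trade word length for order. They concern coefficient quantization only, not roundoff in the signal path. The sharpest bounds are existence statements, and a weaker bound for AR models is attained in polynomial time.

Section 2 develops the rounding theorem. Section 3 applies it to signal models and examines sharpness.

We write $\mathbb T$ for the unit circle, $\int$ for the mean over $\mathbb T$, $\mathrm{av}_n$ for the mean over $\Omega_n$, and $\|\cdot\|_\infty$ for the maximum on $\mathbb T$. The real and integer polynomials of degree less than $k$ form $\mathcal R_k$ and $\mathcal Z_k$. A polynomial is *stable* if it has no zeros in $|z|\le1$. The Mahler measure is $M(W)=\exp\int\log|W|$, and
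$$L(W)=\log\big(M(W)/\min_{\mathbb T}|W|\big).$$
The sets $\Omega_n$ equidistribute as $n\to\infty$, so $\min_{\mathbb T}|W|\le\delta(W)\le M(W)$. The letter $C$ denotes absolute constants, and $\log$ is the natural logarithm.

If $P\in\mathbb Z[z]$ is nonzero at some point of $\Omega_n$, the product of its values on $\Omega_n$ is a nonzero integer. Hence

$$\mathrm{av}_n\log|P|\ge0. \tag{3}$$

## 2. The lattice rounding methodology

Throughout this section, $W$ is a real polynomial of degree at most $p\ge1$ without zeros on $\mathbb T$. The integers $D$ and $q$ satisfy

$$D\ge p(1+L(W)),\qquad q\ge C_0D\log^3(3D), \tag{4}$$

where $C_0$ is a sufficiently large absolute constant. We want to round any $F\in\mathcal R_q$ to some $P\in\mathcal Z_q$ with an error that is a small multiple of $|W|$. All three subsections use the same Euclidean structure, so we set it up first.

Reflecting zeros in $\mathbb T$ gives $|W|=M(W)|A|$ on $\mathbb T$, where
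$$A=\prod_{j=1}^p(1-\alpha_jz),\qquad|\alpha_j|<1,$$
is a real polynomial. Write $\delta=\delta(A)\le1$ and $L=L(A)=L(W)$. Then $M(A)=1$ and $|W|/\delta(W)=|A|/\delta$. Define

$$\beta(z)=\sum_{j=1}^p\frac{1-|\alpha_j|^2}{|1-\alpha_jz|^2},\qquad \|P\|^2=\int\Big|\frac PA\Big|^2\Big(1+\frac\beta q\Big).$$

This is a Euclidean norm on $\mathbb R[z]$, and multiplication by $z$ is an isometry. Since $\int\beta=p$, we have $\|A\|^2=1+p/q\le2$. Jensen's inequality and Jensen's formula give

$$\|P\|\ge M(P)\ge|\text{lowest nonzero coefficient of }P|. \tag{5}$$

For a finitely generated subgroup $V$ of $\mathbb Z[z]$, let $\det V$ be its covolume in its real span, with $\det\{0\}=1$. By Gram–Schmidt,
$$\det\mathcal Z_k=\prod_{j<k}\operatorname{dist}(1,z\mathcal R_j).$$
The factors with $j\ge p$ are at most $\|A\|$. The others are at most $\|1\|\le e^L\|A\|$. Therefore

$$\log\det\mathcal Z_k\le pL+p/2\le D\qquad(k\le q). \tag{6}$$

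To pass from this norm to uniform bounds, we use the rational Bernstein inequality [4].

**Theorem 1** (Borwein–Erdélyi). *Let $|\alpha_j|<1$ for $j=1,\dots,n$, and let $f=P/\prod_j(1-\alpha_jz)$ with $\deg P\le n$. Then on $\mathbb T$*
$$|f'(z)|\le\|f\|_\infty\sum_{j=1}^n\frac{1-|\alpha_j|^2}{|1-\alpha_jz|^2}.$$

The case in which some $\alpha_j$ vanish follows by continuity. Taking $n=q$, we get $|f'|\le(q+\beta)\|f\|_\infty$ for $f=P/A$ with $P\in\mathcal R_q$.

In the variable $\psi=\int_0^\theta(q+\beta(e^{it}))\,dt$, the function $f(e^{i\theta})$ therefore has Lipschitz constant $\|f\|_\infty$. So $|f|\ge\|f\|_\infty/2$ on a $\psi$-interval of length one. For $s\ge1$ this yields

$$\|P/A\|_\infty^s\le2^{s+1}\pi q\int|P/A|^s(1+\beta/q). \tag{7}$$

In particular, $\|P/A\|_\infty\le\sqrt{8\pi q}\,\|P\|$.

### 2.1. Quotients of the lattice of integer polynomials

Rounding is difficult when the lattice has a quotient of large covolume. We show that any such quotient comes from roots of unity, and is therefore controlled by $\delta$. We need the following weak form of the theorem of [6].

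**Theorem 2** (Dobrowolski). *There is an absolute constant $c_0>0$ with the following property. If $\Phi\in\mathbb Z[z]$ is irreducible of degree $d\ge1$, and is not, up to sign, $z$ or a cyclotomic polynomial, then $\log M(\Phi)\ge c_0/\log^3(3d)$.*

Put $K=e/\delta\ge e$ and
$$\Psi(V)=\log\det V-(\operatorname{rank}V)\log K.$$
Subgroups of a Euclidean lattice satisfy $\det(V\cap V')\det(V+V')\le\det V\det V'$ [10,21]. Hence

$$\Psi(V\cap V')+\Psi(V+V')\le\Psi(V)+\Psi(V'). \tag{8}$$

**Proposition 1.** *Every subgroup $V$ of $\mathcal Z_q$ satisfies*
$$\det\mathcal Z_q/\det V\le K^{\,q-\operatorname{rank}V}.$$

**Proof.** *Step 1: extremal sublattices.* Let $k\le q$. Only finitely many subgroups of $\mathcal Z_k$ have determinant below a given bound, so $\Psi$ attains its minimum among the subgroups of $\mathcal Z_k$. By (8), a sum of minimizers is a minimizer. Let $V_k$ be the largest one. It contains every integer polynomial in its span, since adding such points lowers the determinant. We must prove that $V_q=\mathcal Z_q$.

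Call $V$ *balanced* if $\Psi(V)\le\Psi(V')$ for all subgroups $V'\subset V$. A balanced $V\subset\mathcal Z_k$ is contained in $V_k$, because (8) gives $\Psi(V+V_k)\le\Psi(V_k)$. The group $V_k$ is balanced, and so are its shifts. Consequently,

$$V_k+zV_k\subset V_{k+1}\qquad(k<q). \tag{9}$$

Moreover, if $V_k\ne\{0\}$, neither $zV_k$ nor $z^{-1}V_k$ lies in $\mathcal Z_k$. Otherwise $V_k$ would be invariant under a shift, which is impossible for reasons of degree.

*Step 2: a determinant bound.* If $0\ne\Phi\in\mathbb Z[z]$ and $V\subset\Phi\mathbb Z[z]$ has rank $r$, then

$$\det V\ge M(\Phi)^r. \tag{10}$$

Indeed, $V$ has a basis $\Phi R_1,\dots,\Phi R_r$ in which the integer polynomials $R_i$ vanish at $0$ to strictly increasing orders. By (5) and the multiplicativity of $M$, each basis element is at distance at least $M(\Phi)$ from the span of the later ones.

Let $m_k=k-\operatorname{rank}V_k$. From $\Psi(V_k)\le\Psi(\mathcal Z_k)$ and (6),

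$$\log\det V_k+m_k\log K\le\log\det\mathcal Z_k\le D. \tag{11}$$

Taking $\Phi=1$ in (10) shows that $0\le m_k\le D$.

*Step 3: a common divisor.* For $q-D-1\le k\le q$ we have $V_k\neq\{0\}$. By (9), the rank increases by at least one at each step, so these $D+2$ values $m_k$ are nonincreasing. Two consecutive ones must be equal. Fix $k$ in this range with $m_{k+1}=m_k=m$, and put $r=k-m$. Then $r\ge q-2D-1\ge q/2\ge p$.

The rational span $\mathcal U$ of $V_k$ has dimension $r$, and $\dim(\mathcal U+z\mathcal U)=r+1$. Any space of polynomials with this property consists of the multiples of one polynomial $\Phi$ by all polynomials of degree less than $r$.

This is clear for $r=1$. For $r\ge2$, the space $\mathcal U'=\{P\in\mathcal U:zP\in\mathcal U\}$ has dimension $r-1$. The space $\mathcal U'+z\mathcal U'$ is strictly larger than $\mathcal U'$, so it equals $\mathcal U$. The claim follows by induction applied to $\mathcal U'$.

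Scale $\Phi$ to have coprime integer coefficients. By Gauss's lemma, $V_k=\Phi\mathcal Z_r$. The last assertion of Step 1 gives $\Phi(0)\ne0$ and $\deg\Phi=m\le D$. By (10) and (11),
$$\log M(\Phi)\le D/r\le2D/q<c_0/\log^3(3D)$$
when $C_0$ is large. Every irreducible factor of $\Phi$ has Mahler measure at most $M(\Phi)$. Theorem 2 shows that $\pm\Phi$ is a product of cyclotomic polynomials.

*Step 4: the divisor is constant.* Suppose that $m\ge1$. Let $\Pi$ project $\mathcal R_k$ orthogonally onto the complement of $\Phi\mathcal R_r$. Since $\pm\Phi$ is monic, the lattice $\Pi\mathcal Z_k$ has basis $\Pi1,\dots,\Pi z^{m-1}$. Its determinant is $\det\mathcal Z_k/\det V_k$, which is at least $K^m$ by (11).

The polynomials $A,zA,\dots,z^{m-1}A$ lie in $\mathcal R_k$, because $r\ge p$. The coordinates of their projections form the matrix of multiplication by $A$ on $\mathbb R[z]/(\Phi)$. The determinant of this matrix is $\prod_{\Phi(\zeta)=0}A(\zeta)$, with zeros counted by multiplicity. These zeros fall into complete sets $\Omega_n$, so the product has modulus at least $\delta^m$.

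Hadamard's inequality now gives
$$e^m=\delta^mK^m\le\|A\|^m\le2^{m/2},$$
a contradiction. Thus $V_k=\mathcal Z_k$, and (9) gives $V_q=\mathcal Z_q$. □

### 2.2. Rounding with a prescribed error shape

We turn Proposition 1 into a uniform error bound by discrete Gaussian sampling, in the manner of Banaszczyk [2]. The tool is the reverse Minkowski theorem [19].

**Theorem 3** (Regev–Stephens-Davidowitz). *Let $\Lambda\subset\mathbb R^q$ be a lattice all of whose sublattices have determinant at least one. Then*
$$\sum_{y\in\Lambda}e^{-\pi t^2\|y\|^2}\le\tfrac32,\qquad t=10(\log q+2).$$

Our basic result is the following.

**Theorem 4.** *There is an absolute constant $C_1\ge1$ such that, under (4), for every $F\in\mathcal R_q$ there is $P\in\mathcal Z_q$ with*

$$|P-F|\le C_1\sqrt q\,(\log q)^{3/2}\,\frac{|W|}{\delta(W)}\qquad\text{on }\mathbb T.$$

*Conversely, for the constant $F=1/2$, every integer polynomial $P$ of any degree has $\|(P-F)/W\|_\infty\ge1/(2\delta(W))$.*

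**Proof.** Let $\Lambda'$ be a primitive sublattice of rank $j$ in the dual lattice $\mathcal Z_q^*$. Its orthogonal complement meets $\mathcal Z_q$ in a subgroup $V$ of rank $q-j$. By duality and Proposition 1,
$$\det\Lambda'=\det V/\det\mathcal Z_q\ge K^{-j}.$$
So Theorem 3 applies to $K\mathcal Z_q^*$. Put $\sigma=10K(\log q+2)$ and
$$\Theta(F)=\sum_{P\in\mathcal Z_q}e^{-\pi\|P-F\|^2/\sigma^2}.$$
By Poisson summation, $\Theta(F)\det\mathcal Z_q/\sigma^q$ lies in $[1/2,3/2]$ for every $F\in\mathcal R_q$.

Choose $P\in\mathcal Z_q$ at random, with probability proportional to its term in $\Theta(F)$, and let $X=P-F$. For $u\in\mathcal R_q$, completing the square gives

$$\mathbb E\,e^{\langle u,X\rangle}=e^{\sigma^2\|u\|^2/4\pi}\,\frac{\Theta(F+\sigma^2u/2\pi)}{\Theta(F)}\le3e^{\sigma^2\|u\|^2/4\pi}.$$

Hence $\Pr(|\langle u,X\rangle|>\tau\sigma\|u\|)\le6e^{-\pi\tau^2}$ for $\tau>0$. It follows that $\mathbb E|\langle u,X\rangle|^s\le(C\sigma\|u\|\sqrt s)^s$ for $s\ge1$.

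For fixed $z\in\mathbb T$, the real and imaginary parts of $X(z)/A(z)$ are linear functionals of $X$, of norm at most $\sqrt{8\pi q}$. Taking expectations in (7), we obtain
$$\mathbb E\|X/A\|_\infty^s\le2^{s+2}\pi q\,(C\sigma\sqrt{qs})^s.$$
With $s=\log q$, some $P$ satisfies $\|X/A\|_\infty\le CK\sqrt q(\log q)^{3/2}$. This is the first assertion.

For the converse, $2P-1$ does not vanish at any root of unity, because $1/2$ is not an algebraic integer. Apply (3) to $2P-1$ and take the infimum over $n$. □

Step 4 above uses only the sets $\Omega_n$ with $\varphi(n)\le D$. The upper bound therefore remains true if $\delta(W)$ is replaced by the minimum of $M(W)$ and these finitely many geometric means.

### 2.3. Rounding in polynomial time

Theorem 4 does not come with an efficient algorithm. Lattice reduction gives one, at the price of a larger factor. The square root in the exponent below has the same origin as for $q$-ary lattices [7].

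**Proposition 2.** *Suppose that $A$ has rational coefficients and that (4) holds. In time polynomial in $q$ and the input length, one can compute a rational number $\kappa^2$ with $\kappa\le8q\,4^{\sqrt D}/\delta$ and, for any rational $F\in\mathcal R_q$, a polynomial $P\in\mathcal Z_q$ with $|P-F|\le\kappa|A|$ on $\mathbb T$.*

**Proof.** On $\mathbb T$ we have $\beta=p-2\operatorname{Re}(zA'/A)$. So the weight defining $\|\cdot\|$ is a Laurent polynomial with rational coefficients divided by $|A^2|^2$. The Fourier coefficients of $1/|A^2|^2$ are obtained from the Yule–Walker equations of the stable polynomial $A^2$. The Gram matrix of the monomials is thus rational and computable in polynomial time.

Apply the LLL algorithm [16] to the monomial basis, and let $g_1,\dots,g_q$ be the resulting Gram–Schmidt lengths. Then $g_{i+1}\ge g_i/\sqrt2$. The initial lengths are at least one by (5), and LLL never lowers the smallest length, so all $g_i\ge1$. By (6) and Proposition 1,
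$$\prod_jg_j\le e^D,\qquad\prod_{j\ge i}g_j\le K^{q-i+1}.$$

Fix $i$ and put $x=\log_2g_i$. For $n\le q-i+1$,
$$\sum_{j=i}^{i+n-1}\log_2g_j\ge n\big(x-(n-1)/4\big).$$
If $q-i+1\le4\sqrt D$, take $n=q-i+1$ to get $x\le\log_2K+\sqrt D$. Otherwise take $n=\lceil4\sqrt D\rceil$ to get $x\le\sqrt D+(D\log_2e)/n\le2\sqrt D$. In both cases $g_i\le K4^{\sqrt D}$.

The nearest plane algorithm [1] finds $P$ with $\|P-F\|^2\le\frac14\sum g_i^2$. By (7), we may take $\kappa^2=7q\sum g_i^2$. □

## 3. Applications to stochastic signal modeling

We consider AR models, ARMA models and FIR filters in turn. In each case (3) gives the lower bound and Theorem 4 gives the upper bound. Throughout, $0<\varepsilon\le1/2$.

### 3.1. Autoregressive models

Let $A$ be real and stable, of degree at most $p\ge1$, with $A(0)=1$. Let $b_\varepsilon(A)$ be the least $b\ge0$ for which some $Q\in1+2^{-b}z\mathbb Z[z]$, of any degree, satisfies (2). Such a $Q$ has $\|Q\|_2\le(1+\varepsilon)\|A\|_2$, so raising the order does not inflate the integer parts of the coefficients.

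**Theorem 5.** *With $D=\lceil p(1+L(A))\rceil$,*

$$\log_2\frac1{\delta(A)}-1\;\le\;b_\varepsilon(A)\;\le\;\log_2\frac1{\delta(A)}+\frac12\log_2D+\log_2\frac1\varepsilon+3\log_2\log(3D)+C.$$

*The upper bound is attained by a stable $Q$ of degree $O(D\log^3(3D))$.*

*If $A$ and $\varepsilon$ are rational and $D$ is given, a stable $Q$ satisfying (2) with $b\le\log_2(1/\delta(A))+\log_2(1/\varepsilon)+C\sqrt D$ can be computed in time polynomial in $D$ and the input length.*

**Proof.** If (2) holds, then $2^bQ$ is an integer polynomial without zeros on $\mathbb T$, and $|Q|\le2|A|$. By (3), $b+1+\mathrm{av}_n\log_2|A|\ge0$ for every $n$. This is the lower bound.

For the upper bound, take the least $q$ allowed by (4). Take the least $b$ with
$$2^b\ge\frac{C_1\sqrt q(\log q)^{3/2}}{\varepsilon\,\delta(A)}.$$
Apply Theorem 4 with $W=A$ and $F=2^b(A-1)/z$, and set $Q=1+2^{-b}zP$. Then $|Q-A|=2^{-b}|P-F|\le\varepsilon|A|$ on $\mathbb T$.

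For the algorithm, use Proposition 2 in the same way, with the least $b$ such that $2^b\varepsilon\ge\kappa$. □

### 3.2. ARMA models

Let $H=B/A$, where $A$ and $B$ are real of degree at most $p\ge1$, $A$ is stable with $A(0)=1$, and $B$ has no zeros on $\mathbb T$. The designer may now insert nearly cancelling poles and zeros, which can move bits between the integer and fractional parts. We therefore count all bits.

An *$\varepsilon$-realization* of $H$ is a pair of integer polynomials $P_0,P_1$ such that $P_0$ is stable, $P_0(0)$ is a power of two, and
$$|P_1/P_0-H|\le\varepsilon|H|\qquad\text{on }\mathbb T.$$
Its *word length* $w$ is the binary logarithm of the sum of the absolute values of all its coefficients. This measures the extra width needed in the accumulator. At order $q$, it exceeds the binary logarithm of the largest coefficient by at most $\log_2(2q+2)$.

Let $w_\varepsilon(H)$ be the least word length over realizations of all orders. With $\log_2^+=\max(\log_2,0)$, define

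$$h(H)=\sup_{n\ge1}\max\big\{\mathrm{av}_n\log_2^+|H|,\ \mathrm{av}_n\log_2^+|1/H|\big\}.$$

By the Fejér–Riesz theorem, there is a real stable $S$ of degree at most $p$ with $S(0)>0$ and $|S|^2=|A|^2+|B|^2$ on $\mathbb T$. Choose $\gamma\in(0,1]$ such that $S$ has no zeros in $|z|<1+\gamma$. We call $\gamma$ the *cancellation margin*. It stays bounded below when $p$ and the coefficients are bounded and $|A|+|B|$ is bounded below on $\mathbb T$. Put

$$L_H=\big\|\log|H|\big\|_\infty,\qquad E=\frac p\gamma\,\log\Big(\frac4\gamma\Big)\,(1+L_H).$$

**Theorem 6.** *Under these assumptions,*

$$h(H)-1\;\le\;w_\varepsilon(H)\;\le\;h(H)+\log_2(E/\varepsilon)+5\log_2\log(3E)+C.$$

*The upper bound is attained at order $O(E\log^3(3E))$.*

**Proof.** Any $\varepsilon$-realization satisfies $|P_0|+|P_1|\le2^w$ and $|H|/2\le|P_1/P_0|\le2|H|$ on $\mathbb T$. Hence
$$|P_0|\max(1,|H|)\le2^{w+1},\qquad|P_1|\max(1,1/|H|)\le2^{w+1}.$$
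Averaging logarithms over $\Omega_n$ and using (3) gives the lower bound.

For the upper bound we round an approximation to the normalized factors $A/S$ and $B/S$. We have $|S/S(0)|\le2^p$ on $\mathbb T$, and $|S(0)/S|\le(4/\gamma)^p$ on $|z|=1+\gamma/2$. Let $U$ consist of the first $n$ Taylor terms of $1/S$. Cauchy's estimates give
$$\|SU-1\|_\infty\le(8/\gamma)^p(3/\gamma)(1+\gamma/2)^{-n}.$$
This is at most $1/2$ for some $n=O(p\gamma^{-1}\log(4/\gamma))$. By the maximum principle, $U$ is then stable.

Put $W_0=AU$ and $W_1=BU$. On $\mathbb T$,
$$|W_0|=\frac{|SU|}{\sqrt{1+|H|^2}},\qquad|W_1|=\frac{|SU|}{\sqrt{1+|H|^{-2}}}.$$
It follows that
$$\|W_i\|_\infty\le\tfrac32,\qquad\delta(W_i)\ge2^{-h(H)-3/2},\qquad L(W_i)\le L_H+2.$$
So (4) holds for both polynomials with $D=O(E)$ and $q=O(E\log^3(3E))$.

Let $\kappa=2^{h(H)+3/2}C_1\sqrt q(\log q)^{3/2}$. Choose $c\in[4\kappa/\varepsilon,8\kappa/\varepsilon)$ so that $cW_0(0)=2^b$ with $b$ an integer. Since $W_0(0)=M(W_0)\ge\delta(W_0)$, we have $b\ge0$.

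Apply Theorem 4 with weight $W_0$ to $(cW_0-2^b)/z$, obtaining $P$, and set $P_0=2^b+zP$. Apply it with weight $W_1$ to $cW_1$, obtaining $P_1$. Then
$$|P_i-cW_i|\le\tfrac\varepsilon4\,c|W_i|\qquad(i=0,1).$$
Thus $P_0$ is stable, and $P_1/P_0$ has relative error at most $(\varepsilon/2)/(1-\varepsilon/4)\le\varepsilon$.

Finally, $\|P_i\|_\infty\le2c$. By Parseval and Cauchy–Schwarz,
$$2^w\le4c\sqrt{q+1}\le C\,2^{h(H)}\varepsilon^{-1}E\log^5(3E).\qquad\square$$

For example, fix $H$ and $\varepsilon$ and consider the powers $H^k$. Then

$$w_\varepsilon(H^k)=k\,h(H)+O(\log k).$$

Indeed, $h(H^k)=k\,h(H)$, and the degree and $L_H$ grow linearly in $k$. The function $H(z)H(1/z)$ is analytic near $\mathbb T$ and positive on $\mathbb T$. Its $k$th power therefore cannot equal $-1$ within distance $c/k$ of $\mathbb T$, for some $c=c(H)>0$. So the cancellation margin of $H^k$ is at least of order $1/k$.

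### 3.3. Moving average filters with a stopband

A stopband permits exact zeros at some roots of unity, and those roots then cease to be obstructions.

Let the passband $\Sigma_{\rm p}$ and the stopband $\Sigma_{\rm s}$ be disjoint subsets of $\mathbb T$. Each is a nonempty finite union of closed arcs of positive length, symmetric under conjugation. For $0<\eta<1$, let $b(\eta)$ be the least $b$ for which some $Q\in2^{-b}\mathbb Z[z]$, of any degree, satisfies

$$|Q|\le1+\varepsilon\ \text{ on }\mathbb T,\qquad|Q|\ge1-\varepsilon\ \text{ on }\Sigma_{\rm p},\qquad|Q|\le\eta\ \text{ on }\Sigma_{\rm s}. \tag{12}$$

Call $n$ *active* if $\Omega_n$ meets $\Sigma_{\rm p}$, and put
$$\lambda=\sup_{n\text{ active}}\frac{\#(\Omega_n\cap\Sigma_{\rm s})}{\varphi(n)}.$$
By equidistribution, only finitely many $n$ are inactive, and these fractions converge to the normalized length of $\Sigma_{\rm s}$. So $\lambda$ is at least that length. Each active fraction is less than one, so $0<\lambda<1$.

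**Theorem 7.** *For fixed $\Sigma_{\rm p}$, $\Sigma_{\rm s}$ and $\varepsilon$,*

$$\lim_{\eta\to0}\frac{b(\eta)}{\log_2(1/\eta)}=\lambda.$$

*The limit is attained by linear-phase filters whose length is polynomial in $\log(1/\eta)$.*

**Proof.** If $n$ is active and $Q$ satisfies (12), then (3) applies to $2^bQ$. It gives
$$b\ge\frac{\#(\Omega_n\cap\Sigma_{\rm s})}{\varphi(n)}\log_2\frac1\eta-1.$$
Hence $b(\eta)\ge\lambda\log_2(1/\eta)-1$.

For the upper bound, let $\ell=\log(1/\eta)$ be large. Implied constants may depend on the bands and on $\varepsilon$. Let $\Phi$ be the product of the cyclotomic polynomials of inactive index, and let $j=2\lceil\ell/\log\ell\rceil$. On $\mathbb T$ define

$$\chi=\max\{0,\,1-\ell\operatorname{dist}(\cdot,\Sigma_{\rm s})\},\qquad u=-(\ell+1)\chi-j\log\max\{|\Phi|,1/\ell\}.$$

For large $\ell$, we have $\chi=0$ and $|\Phi|\ge1/\ell$ on $\Sigma_{\rm p}$. So $|\Phi|^je^u$ is at most $1$ on $\mathbb T$, equals $1$ on $\Sigma_{\rm p}$, and is at most $\eta/e$ on $\Sigma_{\rm s}$.

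We next bound the averages of $u$. For inactive $n$, we have $u\ge j\log\ell-\ell-1\ge0$ on $\Omega_n$. For active $n$, we claim that $\mathrm{av}_n\chi\le\lambda+o(1)$ uniformly in $n$. Equidistribution in a small fixed neighborhood of $\Sigma_{\rm s}$ handles all large $n$. For each of the finitely many remaining $n$, the function $\chi$ eventually equals the indicator of $\Sigma_{\rm s}$ on $\Omega_n$. Since $j=o(\ell)$, we obtain

$$\inf_n\mathrm{av}_n\,u\ge-(\lambda+o(1))\ell. \tag{13}$$

The function $u$ is symmetric under conjugation, has size $O(\ell)$, and has Lipschitz constant $O(\ell^2)$. Put $t=\varepsilon/20$. Jackson's theorem gives a real polynomial $Y$ of degree $O(\ell^2)$ with $|\operatorname{Re}Y-u/2|\le t$ on $\mathbb T$. By Cauchy–Schwarz, $\|Y\|_\infty=O(\ell^2)$. A partial sum $W_0$ of $\sum_iY^i/i!$ with $O(\ell^2)$ terms therefore satisfies $\|W_0e^{-Y}-1\|_\infty\le t$.

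Let $d=\deg W_0=O(\ell^4)$ and $W=z^dW_0(z)W_0(1/z)$. Then
$$(1-t)^4\le|W|e^{-u}\le e^{4t}\qquad\text{on }\mathbb T.$$
Thus $L(W)=O(\ell)$, and (13) gives $\log(1/\delta(W))\le(\lambda+o(1))\ell$.

Choose an odd $q=O(\ell^6)$ satisfying (4), and let $F=2^{b-1}z^{(q-1)/2-d}W$. Theorem 4 gives $P\in\mathcal Z_q$ with $|P-F|\le t|F|$, for some $b\le(\lambda+o(1))\log_2(1/\eta)$. Set
$$Q=2^{-b}\Phi^j\big(P(z)+z^{q-1}P(1/z)\big).$$
Since $z^{q-1}F(1/z)=F(z)$, the modulus $|Q|$ lies between $(1-t)^5$ and $e^{5t}$ times $|\Phi|^je^u$. Hence (12) holds. The coefficients of $Q$ are symmetric because $j$ is even. □

### 3.4. Examples and sharpness

For $A=(1-\rho z)^p$ with $0<\rho<1$, we have $\delta(A)=A(1)=\min_{\mathbb T}|A|$. Raising the order gains essentially nothing for this low-pass AR model.

The situation is different for the resonator
$$A_{\theta,\rho}=(1-\rho e^{i\theta}z)(1-\rho e^{-i\theta}z),\qquad0<\theta<\pi,\quad\tfrac12\le\rho<1.$$
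Put $\ell=\log(1/(1-\rho))$. We fix $\theta$ and $\varepsilon$ and let $\rho\to1$. Then $L(A_{\theta,\rho})=\ell+O(1)$, so the adversarial model needs about $\ell/\log2$ bits at every frequency.

Let $\Phi_n$ be the $n$th cyclotomic polynomial. Since $|1-\rho v|\ge\sqrt\rho\,|1-v|$ for $v\in\mathbb T$,

$$\mathrm{av}_n\log|A_{\theta,\rho}|\ge\log\rho+\frac2{\varphi(n)}\log|\Phi_n(e^{i\theta})|. \tag{14}$$

*Rational frequencies.* Suppose that $e^{i\theta}\in\Omega_{n_0}$. For $n\ne n_0$, the number $\Phi_n(e^{i\theta})$ is a nonzero algebraic integer whose conjugates have modulus at most $2^{\varphi(n)}$. Its modulus is thus at least $2^{-\varphi(n)\varphi(n_0)}$, and (14) is bounded below. For $n=n_0$, the average is $-2\ell/\varphi(n_0)+O(1)$. Theorem 5 gives

$$b_\varepsilon(A_{\theta,\rho})=\frac2{\varphi(n_0)}\log_2\frac1{1-\rho}+O(\log\ell).$$

The test model in [18] has its complex poles at $\pm30^\circ$, where $n_0=12$. At that angle a sharp resonator needs asymptotically half the bits of the adversarial model.

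*Generic frequencies.* For almost every $\theta$ there is $c>0$ with $|e^{id\theta}-1|\ge c/d^2$ for all $d\ge1$. Write $\Phi_n$ as a product of factors $(z^d-1)^{\pm1}$ over divisors $d$ of $n$. The number of divisors is $n^{o(1)}$, so
$$\big|\log|\Phi_n(e^{i\theta})|\big|\le n^{o(1)}=O(\varphi(n)).$$
By (14), $\delta(A_{\theta,\rho})$ is bounded below independently of $\rho$. As $|A_{\theta,\rho}|\le4$, the quantity $h(1/A_{\theta,\rho})$ is bounded too. The cancellation margin is bounded below because the numerator is $1$. Theorems 5 and 6 give

$$b_\varepsilon(A_{\theta,\rho})\le(\tfrac12+o(1))\log_2\ell,\qquad w_\varepsilon(1/A_{\theta,\rho})\le(1+o(1))\log_2\ell. \tag{15}$$

A counting argument shows that these constants cannot be lowered at moderate orders.

**Proposition 3.** *Fix $\rho\in[1/2,1)$ and $q\ge1$. The following hold for all $\theta\in[\pi/3,2\pi/3]$ outside a set of measure at most $33e^{-\ell/2}$.*

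1. *Every $Q\in1+2^{-b}z\mathbb Z[z]$ of degree at most $q$ satisfying (2) for $A_{\theta,\rho}$ has*
$$72\cdot4^b\log(2q+1)>\ell\qquad\text{and}\qquad2q\log(12\cdot2^b+1)>\ell.$$
2. *Every $\varepsilon$-realization of $1/A_{\theta,\rho}$ of order at most $q$ has $2^{w+1}\log(4q+5)>\ell$.*

**Proof.** Suppose that one implementation serves both $\theta$ and $\theta'$. Then $|A_{\theta',\rho}|\le3|A_{\theta,\rho}|$ on $\mathbb T$. At $z=e^{-i\theta}$, the right side is at most $6e^{-\ell}$ and the left side is at least $\sqrt3|\theta-\theta'|/\pi$. So each implementation serves a set of diameter at most $11e^{-\ell}$.

It remains to count implementations. At most $(2k+1)^s$ vectors in $\mathbb Z^k$ have absolute coordinate sum at most $s$. In part 1 we have $\|Q\|_2\le6$. The $q$ free integer coefficients of $2^bQ$ thus have absolute sum at most $36\cdot4^b$, and each has modulus at most $6\cdot2^b$. There are at most
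$$\min\{(2q+1)^{36\cdot4^b},\,(12\cdot2^b+1)^q\}$$
such $Q$. In part 2 there are at most $(4q+5)^{2^w}$ realizations of word length at most $w$.

These families increase with $b$ and $w$. Hence each of the three inequalities is violated by at most $e^{\ell/2}$ implementations. Each inequality therefore fails on a set of $\theta$ of measure at most $11e^{-\ell/2}$. □

For orders $q\le\exp(\ell^{o(1)})$ and most $\theta$, Proposition 3 matches both bounds in (15). So the terms $\frac12\log_2D$ in Theorem 5 and $\log_2E$ in Theorem 6 have the best possible coefficients at such orders. It also shows that, for most $\theta$, using $O(\log\ell)$ fractional bits requires order at least a constant times $\ell/\log\ell$. The order in Theorem 5 is thus optimal for this family, up to logarithmic factors.

## 4. Conclusions

We have studied implementation error as a quantity that the designer controls. When the order may be raised, the word length of a direct-form model is determined, up to lower-order terms, by averages of its logarithmic frequency response over primitive roots of unity. This holds for every stable AR model, for stable ARMA models without zeros on the circle with an error term involving the cancellation margin, and asymptotically for FIR band specifications. For sharp resonances at generic frequencies, the word length is logarithmic in the one that a norm-bounded error model requires.

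Two questions remain open. One is whether the term $O(\sqrt D)$ in the polynomial-time bound can be brought down to $O(\log D)$. The other is the correct form of Theorem 6 when the cancellation margin is exponentially small.
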